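# On the Faces of Multiple-Access Capacity Polytopes: A Short Proof of the Product Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Each product input distribution on a discrete memoryless multiple-access channel determines a polytope of achievable rates. Marina and Rimoldi showed that a face defined by nested sum-rate constraints is a Cartesian product of rate regions of smaller channels, which is why its points admit group successive decoding. This note gives a short, self-contained proof. When all constraints are written in terms of one slack function, the product is seen to be defined by a subset of the constraints of the face. A single look at a smallest violated constraint shows that the others are redundant. No non-degeneracy assumption is needed. For non-degenerated polytopes, the same function gives the unique label and the dimension of every nonempty face, and one inclusion–exclusion gives the number of faces of each dimension.

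## 1 Introduction

When the users of a memoryless multiple-access channel share no time reference, the capacity region is a union of polytopes, one for each product input distribution [3, 4]. Where a rate tuple sits in its polytope affects the cost of decoding it. With blocklength $n$, a joint decoder examines about $2^{n(R_1+\dots+R_M)}$ combinations of codewords. If the users can be arranged in groups that are decoded in turn, each search involves only the rates of one group.

Rimoldi [2] found such groups for the boundary of the dominant face. Marina and Rimoldi [1] treated all faces. Their main structural result [1, Theorem 7] identifies the face defined by a chain of sets of users with a product that has one factor per group. They prove a lower bound on partial sum rates, then the case of one set, and then the two inclusions for a general chain, each by its own sequence of information inequalities.

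A shorter route goes through polymatroids [5], of which these polytopes are examples [6]. One tight constraint splits a base polytope into the product of a restriction and a contraction; see [7, Section 3.1] or [8, Sections 3 and 5], and [9, Proposition 5.4] for chains. To obtain the theorem in this way, one must

1. establish submodularity;
2. check that restrictions and contractions inherit it;
3. prove both inclusions for a single tight set;
4. iterate along the chain, identifying minors of minors; and
5. recognize the resulting factors as rate regions of channels.

In the proof below, items 1 and 5 come from one application of the chain rule, and items 2–4 are replaced by one minimal counterexample. No auxiliary polytope is ever decomposed. One inclusion needs no argument, and the other uses a single inequality, whatever the length of the chain.

The ingredients are classical, and what is offered is a shorter way of assembling them. The inequality is the submodular one. For a chain with one member, its use here is the familiar test for a minimizer of a submodular function [8, Section 4]. The slack function, identity (3) below, and the choice of a smallest offending set all occur in the work of Motahari and Khandani on decodable subsets of users [10, proof of Theorem 2]. The face labels are those of [1]. They also describe the stellahedron [11, Section 10.4], [12, Section 3.1].

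Section 2 introduces the slack function and the labels. Section 3 proves the product theorem (Theorem 4), using only Lemma 2, and then derives the dimensions of the faces. Section 4 counts the faces, and Section 5 summarizes.

## 2 Slack and face labels

Fix a discrete memoryless channel with $M\ge1$ independent inputs $X_1,\dots,X_M$ and output $Y$. For $L\subseteq[M]=\{1,\dots,M\}$, write $L^c=[M]\setminus L$, $X_L=(X_j)_{j\in L}$, $R_L=(R_j)_{j\in L}$ and $R(L)=\sum_{j\in L}R_j$. The *slack* of $L$ at the rate tuple $R$ is

$$
\sigma(L)=I(X_L;Y\mid X_{L^c})-R(L).
$$

Its dependence on $R$ is left implicit, and $\sigma(\emptyset)=0$. The polytope of interest is

$$
\mathcal R=\{R\in\mathbb R_+^M:\ \sigma(L)\ge0\text{ for all }L\subseteq[M]\}.
$$

A set $L$ is *tight* at $R$ if $\sigma(L)=0$. Following [1], we put

$$
\mathcal F_{S_1,\dots,S_m|A}=\{R\in\mathcal R:\ \sigma(S_1)=\dots=\sigma(S_m)=0,\ R_A=0\}, \tag{1}
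$$

and omit $A$ when it is empty. We use the elementary fact that the nonempty faces of a polyhedron are the nonempty sets obtained by turning some of its defining inequalities into equalities [13, Section 8.3]. Thus the nonempty faces of $\mathcal R$ are the nonempty sets of the form (1).

If $K$ and $V$ are disjoint, independence gives $I(X_K;Y\mid X_V)=I(X_K;Y,X_V)$. Hence

$$
I(X_K;Y\mid X_V)\le I(X_K;Y\mid X_{V'})\qquad\text{for }V\subseteq V'\subseteq K^c. \tag{2}
$$

**Definition 1** ([1]). The polytope $\mathcal R$ is *non-degenerated* if, for every nonempty $K$, we have $I(X_K;Y)>0$ and (2) is strict whenever $V\ne V'$.

This property is assumed only where stated.

**Lemma 2.** *For every rate tuple and all $K\subseteq L\subseteq[M]$,*

$$
\sigma(L)-\sigma(L\setminus K)=I(X_K;Y\mid X_{L^c})-R(K). \tag{3}
$$

*Consequently, for all $L,S\subseteq[M]$,*

$$
\sigma(L)+\sigma(S)\ \ge\ \sigma(L\cap S)+\sigma(L\cup S). \tag{4}
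$$

*If $\mathcal R$ is non-degenerated and neither of $L,S$ contains the other, then (4) is strict.*

*Proof:* Identity (3) is the chain rule
$$I(X_L;Y\mid X_{L^c})=I(X_K;Y\mid X_{L^c})+I(X_{L\setminus K};Y\mid X_{(L\setminus K)^c}).$$
Apply (3) to $L$ and to $L\cup S$, both times with $K=L\setminus S$. The left side of (4) then exceeds the right side by
$$I(X_K;Y\mid X_{L^c})-I(X_K;Y\mid X_{(L\cup S)^c}),$$
which is nonnegative by (2). If neither set contains the other, then $K\neq\emptyset$ and the two conditioning sets differ, so Definition 1 gives strictness. $\Box$

A *label* is an expression $(S_1,\dots,S_m|A)$ with $m\ge0$, $A\subseteq[M]$, and nonempty sets $S_i$ satisfying

$$
A^c\supseteq S_1\supsetneq S_2\supsetneq\dots\supsetneq S_m .
$$

The next lemma says that the constraints met with equality at any point form a label.

**Lemma 3.** *Let $\mathcal R$ be non-degenerated and let $R\in\mathcal R$. Of any two sets tight at $R$, one contains the other. No tight set contains a user of rate zero.*

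*Proof:* For two incomparable tight sets, the strict form of (4) would give $0>\sigma(L\cap S)+\sigma(L\cup S)\ge0$. If $j\in S$ and $R_j=0$, then (3) and (2) give
$$\sigma(S)=\sigma(S\setminus\{j\})+I(X_j;Y\mid X_{S^c})\ge I(X_j;Y)>0. \qquad\Box$$

## 3 Product structure, group successive decoding, and dimensionality

Let $U,V\subseteq[M]$ be disjoint. Consider the channel with inputs $X_U$ and output $(Y,X_V)$, in which the remaining users act as noise. Its polytope is

$$
\mathcal R_{YX_V|X_U}=\{R_U\ge0:\ R(K)\le I(X_K;Y\mid X_{V\cup(U\setminus K)})\text{ for all }K\subseteq U\}.
$$

Its *dominant facet* $\mathcal D_{YX_V|X_U}$ is the part on which the constraint for $K=U$ holds with equality. We omit $X_V$ when $V$ is empty. When $U$ is empty, both sets consist of the empty tuple.

An example shows what has to be proved. Take $M=3$ and the face on which $\{1,2\}$ is tight. The constraints for $\{1\}$ and $\{2\}$ place $(R_1,R_2)$ in $\mathcal D_{YX_3|X_{\{1,2\}}}$, and the constraint for $\{1,2,3\}$ reads $R_3\le I(X_3;Y)$. So the face is a product as soon as the constraints for $\{3\}$, $\{1,3\}$ and $\{2,3\}$ are known to be redundant. The general case has the same form.

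**Theorem 4** ([1, Theorem 7]). *Let $\mathcal R$ be arbitrary, degenerated or not. Let*
$$[M]=S_0\supseteq S_1\supseteq\dots\supseteq S_m\supseteq S_{m+1}=\emptyset,$$
*and put $G_i=S_i\setminus S_{i+1}$. Then $R\in\mathcal F_{S_1,\dots,S_m}$ if and only if*

$$
R_{G_0}\in\mathcal R_{Y|X_{G_0}}\qquad\text{and}\qquad R_{G_i}\in\mathcal D_{YX_{S_i^c}|X_{G_i}}\quad\text{for }i=1,\dots,m. \tag{5}
$$

*Proof:* Both conditions include $R\ge0$, which we assume. In the $i$th factor of (5), where $0\le i\le m$, the constraint for $K\subseteq G_i$ conditions on the users in $S_i^c\cup(G_i\setminus K)=(S_{i+1}\cup K)^c$. By (3), this constraint says $\sigma(S_{i+1}\cup K)\ge\sigma(S_{i+1})$, and equality for $K=G_i$ says $\sigma(S_i)=\sigma(S_{i+1})$. Since $\sigma(S_{m+1})=0$, condition (5) is therefore equivalent to

$$
\sigma(S_1)=\dots=\sigma(S_m)=0,\qquad \sigma(L)\ge0\ \text{ whenever }S_{i+1}\subseteq L\subseteq S_i\text{ for some }i. \tag{6}
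$$

These are some of the conditions that define the face, so every point of the face satisfies (5).

Conversely, assume (6), and suppose that $L$ is a smallest set with $\sigma(L)<0$. As $L\neq\emptyset$, there is an $i\in\{0,\dots,m\}$ with $L\subseteq S_i$ and $L\not\subseteq S_{i+1}$. Since $\sigma(S_{i+1})=0$, inequality (4) gives

$$
\sigma(L)\ \ge\ \sigma(L\cap S_{i+1})+\sigma(L\cup S_{i+1}).
$$

The first term on the right is nonnegative because $L\cap S_{i+1}$ is smaller than $L$. The second is nonnegative by (6). This contradicts $\sigma(L)<0$. $\Box$

Intersecting both sides with $\{R_A=0\}$ covers the remaining faces.

**Corollary 5.** *With the notation of Theorem 4, $R\in\mathcal F_{S_1,\dots,S_m|A}$ if and only if (5) holds and $R_A=0$.* $\Box$

As in [1], the coding interpretation comes from the usual random coding argument [2]. Draw the codebooks independently with i.i.d. components, and decode the groups in the order $G_0,G_1,\dots,G_m$. A decoder for $G_i$ that is given the true codewords of the earlier groups faces the channel from $X_{G_i}$ to $(Y,X_{S_i^c})$, and (5) places $R_{G_i}$ in the polytope of that channel. The successive decoder errs only if one of these $m+1$ decoders does. Users in $A$ have one codeword each and need no decoding.

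Applied with groups of size one, Theorem 4 also shows that every label occurs.

**Proposition 6.** *Let $\mathcal R$ be non-degenerated. The map $(S_1,\dots,S_m|A)\mapsto\mathcal F_{S_1,\dots,S_m|A}$ is a bijection from the labels to the nonempty faces of $\mathcal R$, and*

$$
\dim\mathcal F_{S_1,\dots,S_m|A}=M-m-|A|.
$$

*The label of a face lists exactly the constraints that hold with equality throughout it. In particular, for distinct nonempty sets $S_i$, the set (1) is nonempty if and only if the $S_i$ are nested and disjoint from $A$.*

*Proof:* By Lemma 3, the equalities that define a nonempty set of the form (1) make up a label, once they are ordered and any trivial equality $\sigma(\emptyset)=0$ is dropped. So every nonempty face has a label.

Now fix a label. Renumber the users so that $A^c=[p]$ and each $S_i$ equals $[k]$ for some $k\le p$. Define

$$
t_k=\sigma([k])\quad(1\le k\le p),\qquad t_k=R_k\quad(p<k\le M).
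$$

The map $R\mapsto t$ is affine and triangular with diagonal entries $\pm1$, so it is a change of coordinates. Let $v$ be the point with $t=0$. Then $v_A=0$, and (3) gives $v_k=I(X_k;Y\mid X_{[k]^c})>0$ for $k\le p$. This is condition (5) for the chain $[p]\supset\dots\supset[1]$, so $v\in\mathcal R$.

By Lemma 3, a nonempty set tight at $v$ lies in $[p]$ and is comparable with each of $[1],\dots,[p]$, so it is one of them. Hence all nontrivial constraints other than $t_1,\dots,t_M\ge0$ are strict at $v$, and they remain strict nearby. Near $v$, therefore, $\mathcal R$ coincides with the orthant $t\ge0$.

The face in question is obtained by setting $m+|A|$ of the coordinates $t_k$ to zero. It is thus nonempty and has dimension $M-m-|A|$. Making the other coordinates small and positive gives a point of the face at which only the constraints in the label hold with equality. So the face determines its label. $\Box$

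## 4 Counting the faces of dimension $D$

A label can be recorded by assigning each user outside $A$ to its decoding stage. This lets us count all faces together.

**Theorem 7** ([1, Theorem 12]). *Let $\mathcal R$ be non-degenerated and let $0\le D\le M$. The number of $D$-dimensional faces of $\mathcal R$ is*

$$
N(M,D)=\sum_{i=D}^{M}\binom Mi\left[(i+1-D)^i-\sum_{j=1}^{i-D}\binom{i-D}{j-1}(-1)^{i-D-j}j^i\right].
$$

*Proof:* By Proposition 6, we must count the labels with $|A^c|=i$ and $m=i-D$, for $D\le i\le M$. There are $\binom Mi$ choices of $A$. Given $A$, the formula $S_k=\{u:g(u)\ge k\}$ matches the labels with the maps $g:A^c\to\{0,1,\dots,m\}$ that take each of the values $1,\dots,m$. By inclusion–exclusion on the omitted values, the number of such maps is

$$
\sum_{j=1}^{m+1}(-1)^{m+1-j}\binom m{j-1}j^i .
$$

Separating the term $j=m+1$ gives the expression in brackets. $\Box$

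**Corollary 8.** *A non-degenerated $\mathcal R$ has $\lfloor eM!\rfloor$ vertices and $\frac M2\lfloor eM!\rfloor$ edges. For $0\le D<M$, its dominant facet $\mathcal F_{[M]}$ has*
$$\sum_{j=1}^{M-D}(-1)^{M-D-j}\binom{M-D}{j}j^M$$
*faces of dimension $D$.*

*Proof:* For $D=0$, the maps $g$ above are bijections onto $\{1,\dots,i\}$. Hence
$$N(M,0)=\sum_{i=0}^M\binom Mi\,i!=\sum_{a=0}^M\frac{M!}{a!}.$$
This integer falls short of $eM!$ by a positive amount less than $\sum_{k\ge1}(M+1)^{-k}\le1$, so it equals $\lfloor eM!\rfloor$.

The proof of Proposition 6 shows that $\mathcal R$ is an orthant near each vertex. Each vertex therefore lies on $M$ edges, and each edge has two vertices.

Finally, a face lies in the dominant facet exactly when its label has $S_1=[M]$. Such labels correspond to the surjections $g:[M]\to\{1,\dots,M-D\}$, which inclusion–exclusion counts as stated. $\Box$

## 5 Summary

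For any discrete memoryless multiple-access channel with independent inputs, making a chain of sets tight leaves only the sum-rate constraints for sets that lie between consecutive members of the chain, with $\emptyset$ and $[M]$ adjoined. By the chain rule, these are the constraints of the successive decoding stages. By submodularity, there can be no smallest violated constraint among the rest. This proves the product theorem of [1].

If the polytope is non-degenerated, the strict form of the same inequality makes it an orthant near each vertex. Each nonempty face then has a unique label $(S_1,\dots,S_m|A)$ and dimension $M-m-|A|$, and counting faces amounts to counting assignments of users to decoding stages.
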